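# A Short Proof of the Minimax Lower Bound for Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yi, Caramanis and Ravikumar showed that every classifier trained on $n$ samples from two isotropic Gaussians in $\mathbb{R}^p$ with separation $\rho$ has worst-case excess risk $\gtrsim e^{-\rho^2/8}\min\{p/(\rho n),\rho\}$. We prove this in three elementary steps, with no packing, no information inequality and no triangle inequality for the risk. The proof covers all $p\ge2$, $n\ge1$ and $\rho>0$, and it gives the optimal constant as $n\to\infty$. We also give a short proof of the matching upper bound for Fisher's linear discriminant. A separate argument recovers the lower bounds for clustering and for sparse means.

## 1 Introduction

We study how well a new point can be labeled when the two classes are isotropic Gaussians with unknown means. The answer depends on the dimension $p$, the sample size $n$ and the separation $\rho$ between the means.

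The main theorem of Li, Yi, Caramanis and Ravikumar [11, Theorem 1] is a lower bound of order $e^{-\rho^2/8}\min\{p/(\rho n),\rho\}$ on the minimax excess risk. Their proof reduces classification to multiple testing. It uses a substitute for the triangle inequality, a Gaussian integral over a wedge, a Gilbert–Varshamov packing with a tuned radius, a Kullback–Leibler computation and Fano's inequality.

This reduction can be skipped. When the mean is uniform on a sphere, the best of all classifiers is the linear rule given by the sample mean. Its excess risk is a function of one angle, and one application of Cauchy–Schwarz shows that the angle is not small. Section 3.1.1 contains the whole proof, which uses nothing from later sections.

The rest of the paper treats the companion results: the upper bound for Fisher's linear discriminant, and the lower bounds for clustering and for sparse means.

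**Related Work** The earlier proofs of this lower bound that we know go through testing. The method of [11] is close to that of Azizyan, Singh and Wasserman [1], who treat a different clustering loss. Fano's method is used again for latent factor models [2], for semi-supervised learning [13], and for anisotropic mixtures with label noise [3]. Related bounds appear in [4, 7]. The papers [2, 3, 4, 7, 13] cover models that we do not.

The optimality of the sample mean rule, which is our Step 1, is known. It appears in [11] itself, in the proof of their Theorem 3, where it serves only to show that the error tends to $1/2$ when samples are scarce. Ndaoud [12] uses the analogue for a Gaussian prior, and Lelarge and Miolane [10] compute the limiting Bayes risk in high dimension. Optimality results for sample-based Gaussian rules go back at least to Das Gupta [6]. Girard [8] bounds the excess risk of particular linear rules through their geometry. Our contribution is the observation that this Bayes rule and two moments of a chi-square variable already give the entire fast-rate lower bound.

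The argument for clustering and sparse means also borrows several devices. The vector in the proof of Lemma 1 is the Gaussian version of the Chow parameters [5]. Priors with one spike per block are standard in sparse estimation [9]. Using one coordinate to fix the norm follows [1, 11]. Posterior resampling and second moments of likelihood ratios are common tools; see [14] for the latter in sparse mixtures.

## 2 Problem Setup

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\|\cdot\|$ for the Euclidean norm, and $\boldsymbol G$ for a $\mathcal N(0,\mathbf I)$ vector. Labels take the values $\pm1$, and $\operatorname{sign}(0)=1$.

### 2.1 Classification

The label $Y$ is uniform on $\{\pm1\}$, and $\boldsymbol X\mid Y\sim\mathcal N(Y\boldsymbol\mu,\mathbf I)$. Throughout,
$$\omega=\|\boldsymbol\mu\|=\rho/2 .$$
The error of a measurable rule $\mathsf C:\mathbb R^p\to\{\pm1\}$ is $\mathcal R_{\boldsymbol\mu}(\mathsf C)=\Pr[\mathsf C(\boldsymbol X)\ne Y]$. Since $Y\boldsymbol X\sim\mathcal N(\boldsymbol\mu,\mathbf I)$, a nonzero vector $\boldsymbol v$ at angle $\theta$ to $\boldsymbol\mu$ gives
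$$\mathcal R_{\boldsymbol\mu}\big(\operatorname{sign}\langle\boldsymbol v,\cdot\rangle\big)=1-\Phi(\omega\cos\theta).\tag{1}$$
The training data are $n$ independent copies $(\boldsymbol x_i,y_i)$ of $(\boldsymbol X,Y)$, and $\mathbb E_{\boldsymbol\mu}$ denotes expectation over them.

### 2.2 Clustering

The model is the same, but the training labels are hidden. Following [11], the error of $\mathsf C$ is $\min\{\mathcal R_{\boldsymbol\mu}(\mathsf C),\mathcal R_{\boldsymbol\mu}(-\mathsf C)\}$.

### 2.3 Excess risk

The likelihood ratio rule $\operatorname{sign}\langle\boldsymbol\mu,\cdot\rangle$ has the least error, $1-\Phi(\omega)$. The excess risks for classification and clustering are
$$\mathcal E_{\boldsymbol\mu}(\mathsf C)=\mathcal R_{\boldsymbol\mu}(\mathsf C)-1+\Phi(\omega),\qquad \mathcal E^{\rm cl}_{\boldsymbol\mu}(\mathsf C)=\min\{\mathcal E_{\boldsymbol\mu}(\mathsf C),\mathcal E_{\boldsymbol\mu}(-\mathsf C)\}.$$

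### 2.4 Assumptions

The lower bounds use the same parameter sets as [11]. Trained rules may be nonlinear and may use independent randomness. The separation $\rho$ may depend on $n$ and $p$.

## 3 Bounds for Gaussian Classification

We first prove the main theorem, then match it from above, and then turn to sparse means.

### 3.1 General Setting without Sparsity

#### 3.1.1 Lower Bound

**Theorem 1** (Lower bound for classification)**.** *Let $p\ge2$, $n\ge1$ and $\rho=2\omega>0$. Every classifier $\mathsf C$ trained on $n$ samples satisfies*
$$\sup_{\|\boldsymbol\mu\|=\rho/2}\mathbb E_{\boldsymbol\mu}[\mathcal E_{\boldsymbol\mu}(\mathsf C)]\ \ge\ \frac{\omega\phi(\omega)}{2}\cdot\frac{p-1}{n\omega^2+p+2}\ \ge\ \frac{e^{-\rho^2/8}}{46}\min\Big\{\frac{p}{\rho n},\rho\Big\}.\tag{2}$$

*Proof.* Draw $\boldsymbol\mu$ uniformly from the sphere of radius $\omega$. The supremum is at least the average over $\boldsymbol\mu$. Put $\boldsymbol S=\sum_i y_i\boldsymbol x_i$.

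*Step 1: the rule $\hat{\mathsf C}=\operatorname{sign}\langle\boldsymbol S,\cdot\rangle$ has the least average error.* Given $\boldsymbol\mu$, the joint density of the training data and a test pair $(\boldsymbol x,y)$ is $\exp\langle\boldsymbol\mu,\boldsymbol S+y\boldsymbol x\rangle$ times a factor that depends neither on $y$ nor on the direction of $\boldsymbol\mu$. Let $U$ be the first coordinate of $\boldsymbol\mu$. By symmetry, averaging over $\boldsymbol\mu$ gives
$$\mathbb E\exp\langle\boldsymbol\mu,\boldsymbol S+y\boldsymbol x\rangle=\mathbb E\cosh\big(U\|\boldsymbol S+y\boldsymbol x\|\big).$$
This increases with $\|\boldsymbol S+y\boldsymbol x\|$. So, given the training data and $\boldsymbol x$, the more probable label is $y=\operatorname{sign}\langle\boldsymbol S,\boldsymbol x\rangle$.

*Step 2: its excess risk is controlled by an angle.* Fix $\boldsymbol\mu$, and let $\theta$ be the angle between $\boldsymbol S$ and $\boldsymbol\mu$. By (1), and because $\phi\ge\phi(\omega)$ on $[-\omega,\omega]$,
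$$\mathcal E_{\boldsymbol\mu}(\hat{\mathsf C})=\int_{\omega\cos\theta}^{\omega}\phi(t)\,dt\ \ge\ \omega\phi(\omega)(1-\cos\theta)\ \ge\ \frac{\omega\phi(\omega)}2\sin^2\theta.\tag{3}$$

*Step 3: the angle is not small.* We have $\boldsymbol S/\sqrt n\sim\mathcal N(\sqrt n\boldsymbol\mu,\mathbf I)$. Its coordinate along $\boldsymbol\mu$ is $T\sim\mathcal N(\sqrt n\,\omega,1)$. The squared length of its orthogonal part is $V\sim\chi^2_{p-1}$, independent of $T$. Using $\mathbb EV=p-1$, $\mathbb EV^2=(p-1)(p+1)$ and Cauchy–Schwarz,
$$\mathbb E_{\boldsymbol\mu}\sin^2\theta=\mathbb E\frac{V}{T^2+V}\ \ge\ \frac{(\mathbb EV)^2}{\mathbb E[V(T^2+V)]}=\frac{p-1}{n\omega^2+p+2}.\tag{4}$$

The three steps prove the first inequality in (2). The second follows from $p-1\ge p/2$, $\;n\omega^2+p+2\le\frac94\max\{n\rho^2,p\}$ and $18\sqrt{2\pi}<46$. $\square$

The law of $\theta$ is the same for every $\boldsymbol\mu$ on the sphere. Hence $\hat{\mathsf C}$ has constant expected risk, and by Step 1 it is exactly minimax. This has two consequences. First, the middle expression in (2) has the right constant.

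**Corollary 1** (Sharp constant)**.** *For fixed $p\ge2$ and $\omega>0$,*
$$\lim_{n\to\infty}\ n\,\inf_{\mathsf C}\sup_{\|\boldsymbol\mu\|=\omega}\mathbb E_{\boldsymbol\mu}[\mathcal E_{\boldsymbol\mu}(\mathsf C)]=\frac{(p-1)\phi(\omega)}{2\omega}.$$

Second, (4) gives a finite-sample form of the impossibility result [11, Theorem 3].

**Corollary 2** (Too few samples)**.** *Under the assumptions of Theorem 1,*
$$\frac12-\sqrt{\frac{n\omega^4+3\omega^2}{2\pi p}}\ \le\ \inf_{\mathsf C}\sup_{\|\boldsymbol\mu\|=\omega}\mathbb E_{\boldsymbol\mu}[\mathcal R_{\boldsymbol\mu}(\mathsf C)]\ \le\ \frac12 .$$
*In particular, the minimax error tends to $1/2$ when $n\max\{\rho^2,\rho^4\}/p\to0$.*

#### 3.1.2 Upper Bound

For this result only, the equally likely classes are $\mathcal N(\boldsymbol\mu_\pm,\sigma^2\mathbf I)$, with $\boldsymbol\mu_+$, $\boldsymbol\mu_-$ and $\sigma$ arbitrary and unknown. The separation is $\rho=\|\boldsymbol\mu_+-\boldsymbol\mu_-\|/\sigma>0$. Let $\hat{\boldsymbol\mu}_\pm$ be the class sample means. Fisher's linear discriminant is
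$$\mathsf C_{\rm F}(\boldsymbol x)=\operatorname{sign}\langle\hat{\boldsymbol v},\boldsymbol x-\hat{\boldsymbol m}\rangle,\qquad \hat{\boldsymbol v}=\tfrac12(\hat{\boldsymbol\mu}_+-\hat{\boldsymbol\mu}_-),\quad \hat{\boldsymbol m}=\tfrac12(\hat{\boldsymbol\mu}_++\hat{\boldsymbol\mu}_-).$$
It may be defined arbitrarily if a class is absent from the sample.

**Theorem 2** (Upper bound for Fisher's linear discriminant)**.** *For all $n,p\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathcal E(\mathsf C_{\rm F})\le 8\max\Big\{1,\frac2\rho\Big\}\frac{p+\log(4/\delta)}{n}.$$

For $\rho=O(1)$ and $\delta\le1/2$, this gives the bound $\frac{p}{\rho n}\log\frac1\delta$ of [11, Theorem 4], without the sample size condition imposed there.

### 3.2 Sparse Setting

Now $\boldsymbol\mu$ has $s$ nonzero coordinates.

**Theorem 3** (Lower bound for sparse classification)**.** *Let $p\ge3$, $2\le s\le p$, $n\ge1$ and $\rho>0$. Every classifier $\mathsf C$ trained on $n$ samples satisfies*
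$$\sup_{\|\boldsymbol\mu\|=\rho/2,\ \|\boldsymbol\mu\|_0=s}\mathbb E_{\boldsymbol\mu}[\mathcal E_{\boldsymbol\mu}(\mathsf C)]\ge\frac{e^{-\rho^2/8}}{4500}\min\Big\{\frac{s\log(ep/s)}{\rho n},\rho\Big\}.$$

This gives [11, Theorem 6] for $s\ge2$. The statement there also allows $s=1$, but that case must be excluded. With $s=1$ there are only $2p$ possible means. The coordinate of $\boldsymbol S$ largest in absolute value, together with its sign, identifies the mean except with probability exponentially small in $n$.

Rotational symmetry is lost here, so Step 1 needs a replacement. The next lemma summarizes an arbitrary rule by one vector.

**Lemma 1** (Linearization)**.** *For every rule $\mathsf C$ there is a vector $\boldsymbol w$ with $\|\boldsymbol w\|\le1$ such that, whenever $\|\boldsymbol\mu\|=\omega$,*
$$\mathcal E_{\boldsymbol\mu}(\pm\mathsf C)\ge\phi(\omega)\big(\omega\mp\langle\boldsymbol\mu,\boldsymbol w\rangle\big).\tag{5}$$
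*Consequently, if $\|\boldsymbol\mu\|=\|\boldsymbol\mu'\|=\omega$ and $\langle\boldsymbol\mu,\boldsymbol\mu'\rangle\ge0$, then*
$$\mathcal E^{\rm cl}_{\boldsymbol\mu}(\mathsf C)+\mathcal E^{\rm cl}_{\boldsymbol\mu'}(\mathsf C)\ge\frac{\phi(\omega)}{4\omega}\|\boldsymbol\mu-\boldsymbol\mu'\|^2.\tag{6}$$

To prove Theorem 3, we hide one small spike in each of several blocks of coordinates. We then apply (6) to the true mean and a draw from its posterior. Appendix A.2 has the details.

## 4 Bounds for Gaussian Clustering

Since (6) is stated for the clustering loss, the same proof applies to unlabeled data. Only the information carried by one observation changes.

### 4.1 General Setting without Sparsity

**Theorem 4** (Lower bound for clustering)**.** *Let $p\ge3$, $n\ge1$ and $\rho>0$. Every rule $\mathsf C$ trained on $n$ unlabeled samples satisfies*
$$\sup_{\|\boldsymbol\mu\|=\rho/2}\mathbb E_{\boldsymbol\mu}[\mathcal E^{\rm cl}_{\boldsymbol\mu}(\mathsf C)]\ge\frac{e^{-\rho^2/8}}{4500}\min\Big\{\frac{p}{\rho^3n},\rho\Big\}.$$

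This is [11, Theorem 9]. The extra factor $\rho^{-2}$ comes from the next lemma, which replaces the Kullback–Leibler estimate that [11] imports from [1]. Here $\boldsymbol e_j$ is the $j$th coordinate vector.

**Lemma 2** (One unlabeled observation)**.** *Suppose $\nu_j=0$ and $\|\boldsymbol\nu\|^2+b^2=\omega^2$. Let $\ell$ be the likelihood ratio of $\boldsymbol X$ under the parameter $\boldsymbol\nu+b\boldsymbol e_j$ against the parameter $\boldsymbol\nu$. Then $\mathbb E_{\boldsymbol\nu}\ell^2\le e^{\omega^2b^2}$.*

### 4.2 Sparse Setting

**Theorem 5** (Lower bound for sparse clustering)**.** *Let $p\ge3$, $2\le s\le p$, $n\ge1$ and $\rho>0$. Every rule $\mathsf C$ trained on $n$ unlabeled samples satisfies*
$$\sup_{\|\boldsymbol\mu\|=\rho/2,\ \|\boldsymbol\mu\|_0=s}\mathbb E_{\boldsymbol\mu}[\mathcal E^{\rm cl}_{\boldsymbol\mu}(\mathsf C)]\ge\frac{e^{-\rho^2/8}}{4500}\min\Big\{\frac{s\log(ep/s)}{\rho^3n},\rho\Big\}.$$

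This gives [11, Theorem 12] for $s\ge2$. Theorem 4 follows by taking $s=p$.

## 5 Conclusion

The minimax lower bound for Gaussian classification follows from computing one Bayes rule and bounding one angle. This route removes the largeness conditions on $n$ and $p$ and yields the exact asymptotic constant. For clustering and sparse means we obtain the rates of [11], with constants that we have not optimized. We have not revisited the upper bounds of [11] for those problems.

# Detailed Proofs

## A Classification

### A.1 General Setting without Sparsity

Theorem 1 was proved in full in Section 3.1.1. For Corollary 1 and Theorem 2 we need one geometric fact. Let $\boldsymbol v\ne0$ make angle $\theta$ with $\boldsymbol\mu$, and put $\bar{\boldsymbol v}=\omega\boldsymbol v/\|\boldsymbol v\|$. Then $\|\bar{\boldsymbol v}-\boldsymbol v\|=\big|\omega-\|\boldsymbol v\|\big|\le\|\boldsymbol v-\boldsymbol\mu\|$, so
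$$\omega(1-\cos\theta)=\frac{\|\bar{\boldsymbol v}-\boldsymbol\mu\|^2}{2\omega}\le\frac{2\|\boldsymbol v-\boldsymbol\mu\|^2}{\omega}.\tag{7}$$

#### A.1.1 Lower Bounds

*Proof of Corollary 1.* The minimax value is $\mathbb E_{\boldsymbol\mu}[\mathcal E_{\boldsymbol\mu}(\hat{\mathsf C})]$. Realize $\boldsymbol S/n$ as $\boldsymbol\mu+\boldsymbol G/\sqrt n$, with the same $\boldsymbol G$ for all $n$. Then $\theta\to0$ and $n\sin^2\theta\to V/\omega^2$. The integral in (3) gives $n\mathcal E_{\boldsymbol\mu}(\hat{\mathsf C})\to\phi(\omega)V/(2\omega)$. By (7) and $\phi\le1/2$, we have $n\mathcal E_{\boldsymbol\mu}(\hat{\mathsf C})\le\|\boldsymbol G\|^2/\omega$. Dominated convergence finishes the proof. $\square$

*Proof of Corollary 2.* A constant rule has error $1/2$. The minimax error equals
$$1-\mathbb E\Phi(\omega\cos\theta)\ \ge\ \frac12-\frac{\omega}{\sqrt{2\pi}}\big(\mathbb E\cos^2\theta\big)^{1/2},$$
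and (4) gives $\mathbb E\cos^2\theta\le(n\omega^2+3)/p$. $\square$

#### A.1.2 Upper Bound

*Proof of Theorem 2.* The rule is equivariant under translation and scaling, so assume $\boldsymbol\mu_\pm=\pm\boldsymbol\mu$ and $\sigma=1$. Let $\theta$ be the angle between $\hat{\boldsymbol v}$ and $\boldsymbol\mu$. Put $c=\omega\cos\theta$, $\beta=\langle\hat{\boldsymbol v},\hat{\boldsymbol m}\rangle/\|\hat{\boldsymbol v}\|$ and $\boldsymbol\Delta_\pm=\hat{\boldsymbol\mu}_\pm-\boldsymbol\mu_\pm$. Using $\Phi'\le1/2$, $|\Phi''|\le1$ and (7),
$$\begin{aligned}
\mathcal E(\mathsf C_{\rm F})&=\Phi(\omega)-\frac{\Phi(c-\beta)+\Phi(c+\beta)}2\le\frac{\omega-c}{2}+\beta^2\\
&\le\frac{\|\hat{\boldsymbol v}-\boldsymbol\mu\|^2}{\omega}+\|\hat{\boldsymbol m}\|^2\le\max\Big\{1,\frac1\omega\Big\}\frac{\|\boldsymbol\Delta_+\|^2+\|\boldsymbol\Delta_-\|^2}{2}.
\end{aligned}$$

If $n\le8\log(4/\delta)$, the claimed bound exceeds $1$. Otherwise, by Hoeffding's inequality, both class sizes $n_\pm$ are at least $n/4$ except with probability at most $2e^{-n/8}\le\delta/2$.

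Given such labels, $Q=n_+\|\boldsymbol\Delta_+\|^2+n_-\|\boldsymbol\Delta_-\|^2$ is $\chi^2_{2p}$, so $\mathbb Ee^{Q/4}=2^p$. By Markov's inequality, $Q\le4(p+\log(2/\delta))$ except with probability at most $\delta/2$. Since $\|\boldsymbol\Delta_+\|^2+\|\boldsymbol\Delta_-\|^2\le4Q/n$, the theorem follows. $\square$

### A.2 Sparse Setting

*Proof of Lemma 1.* Set $\boldsymbol w=\sqrt{\pi/2}\;\mathbb E[\mathsf C(\boldsymbol G)\boldsymbol G]$. For every unit vector $\boldsymbol u$, we have $\langle\boldsymbol u,\boldsymbol w\rangle\le\sqrt{\pi/2}\,\mathbb E|\langle\boldsymbol u,\boldsymbol G\rangle|=1$. Hence $\|\boldsymbol w\|\le1$.

Write $t=\langle\boldsymbol\mu,\boldsymbol G\rangle$. The density of $\mathcal N(\pm\boldsymbol\mu,\mathbf I)$ relative to the law of $\boldsymbol G$ is $e^{\pm t-\omega^2/2}$. Therefore
$$1-2\mathcal R_{\boldsymbol\mu}(\mathsf C)=\mathbb E[Y\mathsf C(\boldsymbol X)]=e^{-\omega^2/2}\,\mathbb E[\mathsf C(\boldsymbol G)\sinh t].$$
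The difference $\operatorname{sign}t-\mathsf C(\boldsymbol G)$ is zero or has the sign of $t$, and $|\sinh t|\ge|t|$. So
$$\begin{aligned}
\mathcal E_{\boldsymbol\mu}(\mathsf C)&=\tfrac12e^{-\omega^2/2}\,\mathbb E[(\operatorname{sign}t-\mathsf C(\boldsymbol G))\sinh t]\\
&\ge\tfrac12e^{-\omega^2/2}\,\mathbb E[(\operatorname{sign}t-\mathsf C(\boldsymbol G))\,t]=\phi(\omega)\big(\omega-\langle\boldsymbol\mu,\boldsymbol w\rangle\big).
\end{aligned}$$
Negating $\mathsf C$ negates $\boldsymbol w$, which proves (5).

If $\langle\boldsymbol\mu,\boldsymbol\mu'\rangle\ge0$, then $|\langle\boldsymbol\mu,\boldsymbol w\rangle|+|\langle\boldsymbol\mu',\boldsymbol w\rangle|\le\max_\pm\|\boldsymbol\mu\pm\boldsymbol\mu'\|=\|\boldsymbol\mu+\boldsymbol\mu'\|$. Now (6) follows from (5) and
$$2\omega-\|\boldsymbol\mu+\boldsymbol\mu'\|=\frac{\|\boldsymbol\mu-\boldsymbol\mu'\|^2}{2\omega+\|\boldsymbol\mu+\boldsymbol\mu'\|}\ge\frac{\|\boldsymbol\mu-\boldsymbol\mu'\|^2}{4\omega}.\qquad\square$$

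*Proof of Theorem 3.* We bound the smaller loss $\mathcal E^{\rm cl}$. The law of $(\boldsymbol X,Y)$ is continuous in $\boldsymbol\mu$ in total variation, so the expected loss is continuous in $\boldsymbol\mu$. The supremum is therefore unchanged if we allow $\|\boldsymbol\mu\|_0\le s$.

Suppose $\nu_j=0$ and $\|\boldsymbol\nu\|^2+b^2=\omega^2$. The likelihood ratio of one labeled observation under $\boldsymbol\nu+b\boldsymbol e_j$ against $\boldsymbol\nu$ is $\ell=e^{bYX_j-b^2/2}$. It satisfies
$$\mathbb E_{\boldsymbol\nu}\ell^2\le e^{\kappa b^2}\tag{8}$$
with $\kappa=1$. From here on, we use only (8) and the independence of the observations.

*The prior.* Set
$$k=\min\Big\{s-1,\Big\lfloor\frac{p-1}2\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac{p-1}k\Big\rfloor\ge2,\qquad b^2=\min\Big\{\frac{\log r}{2\kappa n},\frac{\omega^2}k\Big\},\quad b>0.$$
Take $k$ disjoint blocks of size $r$ in $\{2,\dots,p\}$. Choose an index $J_a$ uniformly from block $a$, independently for $a=1,\dots,k$, and put
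$$\boldsymbol\mu=\sqrt{\omega^2-kb^2}\;\boldsymbol e_1+b\sum_{a=1}^k\boldsymbol e_{J_a}.$$
This vector has norm $\omega$, nonnegative coordinates, and at most $s$ nonzero coordinates.

*No spike can be located reliably.* Let $\hat J$ be any guess of $J_a$ computed from the data, possibly randomized. Condition on the other indices, which fixes $\boldsymbol\nu=\boldsymbol\mu-b\boldsymbol e_{J_a}$. For $j$ in block $a$, let $L_j$ be the likelihood ratio of the whole sample under $\boldsymbol\nu+b\boldsymbol e_j$ against $\boldsymbol\nu$. By (8), $\mathbb E_{\boldsymbol\nu}L_j^2\le e^{n\kappa b^2}\le\sqrt r$. Hence
$$\Pr[\hat J=J_a]=\frac1r\sum_j\mathbb E_{\boldsymbol\nu}\big[L_j\mathbf 1(\hat J=j)\big]\le\frac1r\,\mathbb E_{\boldsymbol\nu}\Big(\sum_jL_j^2\Big)^{1/2}\le r^{-1/4}<\frac67.\tag{9}$$

*The risk.* Draw $\boldsymbol\mu'$ from the posterior of $\boldsymbol\mu$ given the data, using fresh randomness. Then $(\boldsymbol\mu',\mathsf C)$ has the same law as $(\boldsymbol\mu,\mathsf C)$. Each index $J_a'$ of $\boldsymbol\mu'$ is a guess of $J_a$, so (9) gives $\mathbb E\|\boldsymbol\mu-\boldsymbol\mu'\|^2\ge2kb^2/7$. Taking expectations in (6),
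$$\mathbb E\,\mathcal E^{\rm cl}_{\boldsymbol\mu}(\mathsf C)\ge\frac{\phi(\omega)kb^2}{28\,\omega}=\frac{\phi(\omega)}{28}\min\Big\{\frac{k\log r}{2\kappa n\omega},\omega\Big\}.$$

Finally, $k\ge s/4$ and $r+1>(p-1)/(s-1)\ge p/s$. Since $r^4\ge e(r+1)$ for $r\ge2$, we get $k\log r\ge\frac1{16}s\log(ep/s)$. Thus
$$\mathbb E\,\mathcal E^{\rm cl}_{\boldsymbol\mu}(\mathsf C)\ge\frac{\phi(\omega)}{896}\min\Big\{\frac{s\log(ep/s)}{\kappa n\omega},\omega\Big\}.\tag{10}$$
Substitute $\kappa=1$ and $\omega=\rho/2$, and use $1792\sqrt{2\pi}<4500$. $\square$

## B Clustering

*Proof of Lemma 2.* Under the parameter $\boldsymbol\nu$, the density of $\boldsymbol X$ relative to $\mathcal N(0,\mathbf I)$ is $e^{-\|\boldsymbol\nu\|^2/2}\cosh\langle\boldsymbol\nu,\boldsymbol x\rangle$. The addition formula for $\cosh$ gives
$$\ell=e^{-b^2/2}\big(\cosh(bX_j)+\tau\sinh(bX_j)\big),\qquad\tau=\tanh\langle\boldsymbol\nu,\boldsymbol X\rangle=\mathbb E_{\boldsymbol\nu}[Y\mid\boldsymbol X].$$
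Since $\tanh$ is odd and $1$-Lipschitz,
$$\mathbb E_{\boldsymbol\nu}\tau^2=\mathbb E_{\boldsymbol\nu}[Y\tau]=\mathbb E\tanh\big(\|\boldsymbol\nu\|^2+\langle\boldsymbol\nu,\boldsymbol G\rangle\big)\le\|\boldsymbol\nu\|^2.$$
Under $\boldsymbol\nu$, the coordinate $X_j$ is standard normal and independent of $\tau$. Therefore
$$\mathbb E_{\boldsymbol\nu}\ell^2=\cosh(b^2)+\mathbb E_{\boldsymbol\nu}[\tau^2]\sinh(b^2)\le\cosh(b^2)\big(1+b^2\|\boldsymbol\nu\|^2\big)\le e^{b^4/2+b^2\|\boldsymbol\nu\|^2}\le e^{\omega^2b^2}.\qquad\square$$

*Proof of Theorems 4 and 5.* By Lemma 2, unlabeled observations satisfy (8) with $\kappa=\omega^2$. The proof of Theorem 3 then gives (10) with this value of $\kappa$. Substituting $\omega=\rho/2$ proves Theorem 5, and the case $s=p$ implies Theorem 4. $\square$
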